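# A Short Convergence Proof for the Stochastic Intermediate Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract**—A short self-contained proof is given for the theorem of Gasnikov and Dvurechensky on the stochastic intermediate gradient method for convex composite problems with an inexact stochastic oracle. The method is taken with its original coefficients, an arbitrary norm and an arbitrary prox-function; only misprints are corrected. One recurrence yields both the mean rate of convergence, for noise of bounded variance, and the large deviation estimate, for light-tailed noise. The constants are smaller than the original ones, and the large deviation estimate no longer requires a bounded feasible set.

Fast gradient methods attain the optimal rate of convergence for smooth convex problems [1, 2]. Devolder, Glineur, and Nesterov showed that these methods accumulate the errors of an inexact oracle, whereas the slower gradient method does not [3]. They also constructed a family of methods lying between the two [4]. Gasnikov and Dvurechensky extended this family to composite problems with a stochastic oracle [5]. The purpose of this note is to simplify the proof of their main result, Theorem 1 of [5].

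The problem is as follows. Let $E$ be a finite-dimensional space with a norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$. Let $Q\subseteq E$ be closed and convex, and let $f,h\colon Q\to\mathbb R$ be convex. The problem

$$\varphi^*=\min_{x\in Q}\{\varphi(x):=f(x)+h(x)\}$$

is assumed to have a solution $x^*$. For some $L,\delta\ge0$, every $x\in Q$ is assigned an affine function $\ell_x(y)=f_{\delta,L}(x)+\langle g_{\delta,L}(x),y-x\rangle$ such that

$$0\le f(y)-\ell_x(y)\le \frac L2\|y-x\|^2+\delta\qquad\forall y\in Q.\tag{1}$$

The method observes only a random vector $G_{\delta,L}(x,\xi)$ satisfying

$$\mathbb E_\xi G_{\delta,L}(x,\xi)=g_{\delta,L}(x),\qquad \mathbb E_\xi\|G_{\delta,L}(x,\xi)-g_{\delta,L}(x)\|_*^2\le\sigma^2.\tag{2}$$

The noise is called *light-tailed* if, in addition, $\sigma>0$ and

$$\mathbb E_\xi\exp\bigl(\|G_{\delta,L}(x,\xi)-g_{\delta,L}(x)\|_*^2/\sigma^2\bigr)\le e.\tag{3}$$

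At each oracle call, these conditions are understood conditionally on the earlier calls. This covers independent identically distributed samples.

The theorem announced in [5] is proved in [6], and we know of no other proof. That proof bounds a sequence of estimate functions from below, by a long induction, and then from above. Three random sums remain, which are handled by two quoted concentration lemmas and a union bound. Inductions of the same kind are used for the deterministic variants in [7, 8]. The argument below is simpler in three respects.

(1) The objective is split into the oracle model and a nonnegative remainder, and convexity is applied once to each part. This replaces the long chain of inequalities in [6, Lemma 3.1]. Random function values never appear.

(2) The noise enters through one inner product, which gives one martingale instead of two. The condition $\alpha_k^2\beta_k\le B_k\beta_{k-1}$ of [6] is not needed.

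(3) The large deviation estimate follows from one exponential moment and Markov's inequality. No concentration theorem is quoted, and the diameter of $Q$ is not used.

Several ingredients come from earlier work. The functions $\Psi_i$ and inequality (8) belong to the standard analysis of dual averaging [9] and are also used in [4, 6]. The noise terms in Lemma 1 have the form found by Lan [10]. Averaging at one point of a segment while querying at another is familiar from online-to-batch conversions [11, 12]. Removing the diameter by a slowly decreasing weight in the exponent is the idea of [13, 14], where it is applied to mirror descent and its accelerated version. Lemma 2 is a variant of [14, Lemma 2.2]. Everything we use is proved below.

We now recall the method. Let $d$ be differentiable and 1-strongly convex on $Q$, normalized as in [6] by $\min_Qd=0$. Then

$$V(x,z):=d(x)-d(z)-\langle\nabla d(z),x-z\rangle\ge\tfrac12\|x-z\|^2.$$

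Fix $p\in[1,2]$ and $R>0$ with $2d(x^*)\le R^2$. Put $a=2^{p-1/2}$, $b=2^{(5-2p)/4}p^{1/2-p}$, and

$$\alpha_i=\frac1a\Bigl(\frac{i+p}{p}\Bigr)^{p-1},\qquad \beta_i=L+\frac{b\sigma}{R}(i+p+1)^{p-1/2},$$

$$A_i=\sum_{j=0}^i\alpha_j,\qquad B_i=a\alpha_i^2,\qquad \tau_{i-1}=\frac{\alpha_i}{B_i}.$$

With $G_i=G_{\delta,L}(x_i,\xi_i)$, write

$$m_i(x)=\alpha_i\bigl(\langle G_i,x\rangle+h(x)\bigr),\qquad \Psi_i=\beta_id+m_0+\dots+m_i.$$

All minima below are taken over $Q$ and, as in [5], are assumed to be attained.

## ALGORITHM 1: SIGM

**Step 1.** Take $x_0=\operatorname{argmin}d$, obtain $G_0$, and put $y_0=z_0=\operatorname{argmin}\Psi_0$.

**for** $i=1,2,\dots$

**Step 2.** Put $x_i=\tau_{i-1}z_{i-1}+(1-\tau_{i-1})y_{i-1}$ and obtain $G_i$.

**Step 3.** Find $\hat x_i=\operatorname{argmin}_x\{\beta_{i-1}V(x,z_{i-1})+m_i(x)\}$.

**Step 4.** Put $w_i=\tau_{i-1}\hat x_i+(1-\tau_{i-1})y_{i-1}$ and $y_i=\frac{A_i-B_i}{A_i}y_{i-1}+\frac{B_i}{A_i}w_i$.

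**Step 5.** Find $z_i=\operatorname{argmin}\Psi_i$.

This is Algorithm 1 of [5] with two misprints corrected. There, $\hat x_{k+1}$ is once printed as $\xi_{k+1}$, and the definition of $y_0$ has $h$ in place of $\alpha_0h$. The proof in [6] also uses $\alpha_0h$, and Remark 1 shows that this correction is necessary.

**Theorem 1.** 1. *Under conditions* (1) *and* (2), *for every $k\ge1$,*

$$\mathbb E\varphi(y_k)-\varphi^*\le 8\Bigl(\frac{LR^2}{k^p}+\frac{\sigma R}{\sqrt k}+k^{p-1}\delta\Bigr).$$

2. *If* (3) *also holds, then, for every $k\ge1$ and $\Omega\ge0$,*

$$\mathbb P\Bigl(\varphi(y_k)-\varphi^*>24\Bigl(\frac{LR^2}{k^p}+\frac{(1+\Omega)\sigma R}{\sqrt k}+k^{p-1}\delta\Bigr)\Bigr)\le e^{-\Omega}.$$

This contains Theorem 1 of [5], where both constants equal 48. In its second part, that theorem also assumes that $Q$ has finite diameter $D$, adds $48D\sigma\sqrt{\Omega/k}$ to the threshold, and bounds the probability by $3e^{-\Omega}$. The restart schemes of [5] for strongly convex problems are not considered here.

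## GENERAL RATE OF CONVERGENCE

For $i\ge0$, put

$$t_i=\frac{i+p}{p},\qquad \kappa=2^{(5-2p)/4},\qquad \gamma_i=\frac{\kappa\sigma}{R}\,t_i^{p-1/2},\qquad q_i=\frac{\sigma R\,\alpha_i}{2a\kappa\sqrt{t_i}}.$$

Then $a\alpha_i=t_i^{p-1}$, $aB_i=t_i^{2p-2}$, and $\beta_{i-1}=L+\gamma_i$; the last formula also defines $\beta_{-1}$. Since $aA_0=t_0=1$ and $t_i^p-t_{i-1}^p\le t_i^{p-1}=a\alpha_i$, we have $aA_i\ge t_i^p$. Therefore,

$$\alpha_i\le B_i\le t_i^p/a\le A_i,\qquad B_i\tau_{i-1}^2=1/a\le1,\qquad 2\gamma_iq_i=\alpha_i^2\sigma^2.\tag{4}$$

In particular, all points generated by the method lie in $Q$.

Set $A_{-1}=0$, $\Psi_{-1}=\beta_{-1}d$, $y_{-1}=z_{-1}=x_0$, and $\hat x_0=w_0=y_0$. The formulas of Steps 2 and 4 then hold for $i=0$ as well. For every $i\ge-1$, the point $z_i$ minimizes $\Psi_i$, and $\Psi_i-\beta_id$ is convex. First-order optimality thus gives

$$\Psi_i(x)-\Psi_i(z_i)\ge\beta_iV(x,z_i)\qquad\forall x\in Q.\tag{5}$$

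We follow the quantity

$$W_i=A_i\bigl(\varphi(y_i)-\varphi^*\bigr)+\Psi_i(x^*)-\Psi_i(z_i).$$

By (5),

$$W_i\ge A_i\bigl(\varphi(y_i)-\varphi^*\bigr)+\frac{\beta_i}{2}\|x^*-z_i\|^2\ge0.\tag{6}$$

Let $\Delta_i=G_i-g_{\delta,L}(x_i)$ and $\eta_i=\|\Delta_i\|_*/\sigma$. If $\sigma=0$, then $\Delta_i=0$ almost surely, and we take $\eta_i=0$.

**Lemma 1.** *For every $i\ge0$,*

$$W_i\le W_{i-1}+c_i+s_i+q_i\eta_i^2,$$

*where $c_i=(\beta_i-\beta_{i-1})R^2/2+B_i\delta$ and $s_i=\alpha_i\langle\Delta_i,x^*-z_{i-1}\rangle$.*

**Proof.** Let $\rho=\|\hat x_i-z_{i-1}\|$. Split $\varphi=\psi+r$ into the convex functions $\psi=\ell_{x_i}+h$ and $r=f-\ell_{x_i}\ge0$. Step 4 represents $y_i$ as a convex combination in two ways:

$$A_iy_i=A_{i-1}y_{i-1}+\alpha_i\hat x_i=(A_i-B_i)y_{i-1}+B_iw_i.$$

Use the first for $\psi$ and the second for $r$. Since $A_i-B_i\le A_{i-1}$ and $r\ge0$,

$$A_i\psi(y_i)\le A_{i-1}\psi(y_{i-1})+\alpha_i\psi(\hat x_i),\qquad A_ir(y_i)\le A_{i-1}r(y_{i-1})+B_ir(w_i).$$

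As $\|w_i-x_i\|=\tau_{i-1}\rho$, relations (1) and (4) give $B_ir(w_i)\le L\rho^2/2+B_i\delta$. Adding the two inequalities and using $\psi(x^*)\le\varphi^*$, we get

$$A_i\bigl(\varphi(y_i)-\varphi^*\bigr)-A_{i-1}\bigl(\varphi(y_{i-1})-\varphi^*\bigr)\le\alpha_i\bigl(\psi(\hat x_i)-\psi(x^*)\bigr)+\frac L2\rho^2+B_i\delta.\tag{7}$$

Next, $\Psi_i=\Psi_{i-1}+m_i+(\beta_i-\beta_{i-1})d$, and the last term is nonnegative. Hence, by (5),

$$\Psi_i(z_i)-\Psi_{i-1}(z_{i-1})\ge\beta_{i-1}V(z_i,z_{i-1})+m_i(z_i)\ge\frac{\beta_{i-1}}2\rho^2+m_i(\hat x_i).\tag{8}$$

The second inequality uses Step 3 if $i\ge1$, and $\hat x_0=z_0$ if $i=0$. Also,

$$\Psi_i(x^*)-\Psi_{i-1}(x^*)\le m_i(x^*)+(\beta_i-\beta_{i-1})R^2/2.\tag{9}$$

Add (7) and (9), and subtract (8). Up to a constant, $m_i-\alpha_i\psi$ equals $\alpha_i\langle\Delta_i,\cdot\rangle$, so

$$W_i-W_{i-1}\le c_i+\alpha_i\langle\Delta_i,x^*-\hat x_i\rangle-\frac{\gamma_i}2\rho^2\le c_i+s_i+\alpha_i\sigma\eta_i\rho-\frac{\gamma_i}2\rho^2.$$

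Finally, $\alpha_i\sigma=\sqrt{2\gamma_iq_i}$, and therefore $\alpha_i\sigma\eta_i\rho\le q_i\eta_i^2+\gamma_i\rho^2/2$. ∎

Define

$$C_k=\frac{\beta_kR^2}{2}+\delta\sum_{i=0}^kB_i,\qquad S_k=\sum_{i=0}^kq_i,\qquad S_{-1}=0.$$

Since $W_{-1}=\beta_{-1}d(x^*)$, we have $W_{-1}+\sum_{i=0}^kc_i\le C_k$.

Let $\mathbb E_i$ denote expectation conditional on $\xi_0,\dots,\xi_{i-1}$. These samples determine $x_i$, $z_{i-1}$, and $W_{i-1}$, so (2) gives $\mathbb E_is_i=0$ and $\mathbb E_i\eta_i^2\le1$. By Lemma 1, $\mathbb E_iW_i\le W_{i-1}+c_i+q_i$. Consequently,

$$\mathbb EW_k\le C_k+S_k.\tag{10}$$

## PROBABILITY OF LARGE DEVIATIONS

**Lemma 2.** *Let $s$ and $\eta\ge0$ be random variables with $\mathbb Es=0$, $\mathbb Ee^{\eta^2}\le e$, and $|s|\le\nu\eta$ for a constant $\nu\ge0$. Then, for $0\le\varepsilon\le1/4$,*

$$\mathbb E\,e^{s+\varepsilon\eta^2}\le e^{2\nu^2+2\varepsilon}.$$

**Proof.** Put $u=\varepsilon\eta^2$. Adding $e^s\le1+s+\frac{s^2}2e^{|s|}$ and $e^{s+u}-e^s\le ue^{s+u}$ gives

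$$e^{s+u}\le1+s+(s^2/2+u)\,e^{|s|+u}.$$

Here $|s|+u\le\nu^2+\eta^2/2$ and $s^2/2+u\le(\nu^2+2\varepsilon)\eta^2/2\le(\nu^2+2\varepsilon)e^{\eta^2/2-1}$. Thus $\mathbb Ee^{s+u}\le1+(\nu^2+2\varepsilon)e^{\nu^2}\le e^{2\nu^2+2\varepsilon}$. ∎

**Lemma 3.** *If* (3) *holds, then, for all $k\ge0$ and $\Omega\ge0$,*

$$\mathbb P\bigl(W_k>2C_k+4S_k+16\,\Omega S_k\bigr)\le e^{-\Omega}.$$

**Proof.** By (4), (6), and $\gamma_i\le\beta_{i-1}$,

$$|s_i|\le\sqrt{2\gamma_iq_i}\,\|x^*-z_{i-1}\|\,\eta_i\le2\sqrt{q_iW_{i-1}}\;\eta_i.$$

For $-1\le i\le k$, put $T_i=8(S_k+S_i)$. For $0\le i\le k$, divide the inequality of Lemma 1 by $T_i$. Then apply Lemma 2 conditionally, with $s=s_i/T_i$, $\nu=2\sqrt{q_iW_{i-1}}/T_i$, and $\varepsilon=q_i/T_i\le1/4$:

$$\mathbb E_i\,e^{W_i/T_i}\le\exp\Bigl(\Bigl(\frac1{T_i}+\frac{8q_i}{T_i^2}\Bigr)W_{i-1}+\frac{c_i+2q_i}{T_i}\Bigr)\le\exp\Bigl(\frac{W_{i-1}}{T_{i-1}}+\frac{c_i+2q_i}{T_{-1}}\Bigr).$$

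The last step uses $8q_i/T_i^2\le8q_i/(T_iT_{i-1})=1/T_{i-1}-1/T_i$. Iterating gives

$$\mathbb Ee^{W_k/T_k}\le e^{(C_k+2S_k)/T_{-1}}.$$

Since $T_k=2T_{-1}=16S_k$, Markov's inequality completes the proof. ∎

## ESTIMATES OF THE COEFFICIENTS

**Proof of Theorem 1.** For $k\ge1$ and $p\in[1,2]$,

$$k/2\le t_k\le2k,\qquad t_{k+1}\le\tfrac32t_k,\qquad a\le2\sqrt2,\qquad 2\le a\kappa\le4.$$

Using $A_k\ge t_k^p/a$ and $B_i\le t_k^{p-1}\alpha_i$ for $i\le k$, we find

$$\frac{C_k}{A_k}\le\frac{aLR^2}{2t_k^p}+\frac{a\kappa}2\Bigl(\frac32\Bigr)^{3/2}\frac{\sigma R}{\sqrt{t_k}}+t_k^{p-1}\delta\le4\sqrt2\,\frac{LR^2}{k^p}+6\,\frac{\sigma R}{\sqrt k}+2k^{p-1}\delta.\tag{11}$$

Furthermore, $\sum_{i=0}^kt_i^{-1/2}\le1+p\int_1^{t_k}t^{-1/2}dt\le4\sqrt{t_k}$, and $\alpha_i\le\alpha_k\le A_k/t_k$ for $i\le k$. Hence

$$\frac{S_k}{A_k}\le\frac{\sigma R}{2a\kappa\,t_k}\cdot4\sqrt{t_k}\le\sqrt2\,\frac{\sigma R}{\sqrt k}.\tag{12}$$

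By (6), $\varphi(y_k)-\varphi^*\le W_k/A_k$. Part 1 follows from (10)–(12), because $4\sqrt2$ and $6+\sqrt2$ are less than 8. Part 2 follows from Lemma 3, (11), and (12), because $8\sqrt2$, $12+4\sqrt2$, and $16\sqrt2$ are less than 24. ∎

**Remark 1.** With $h$ in place of $\alpha_0h$ in the definition of $y_0$, the estimate of [5] would be false. Take $Q=\mathbb R$, $d(x)=x^2/2$, $p=L=R=1$, $\sigma=\delta=0$, $f(x)=-Mx$, and $h(x)=Mx+|x|$. Then $\varphi(x)=|x|$ and $z_{i-1}=\hat x_i=0$ for all $i\ge1$, so $y_k=y_0/(k+1)$. For large $M$, the misprinted rule gives $y_0=1-(1-2^{-1/2})M$. Thus $\varphi(y_k)$ is unbounded in $M$, while the claimed bound does not depend on $M$.

**Remark 2.** Theorems 3.4 and 3.5 of [6] also give the bounds with separate constants $4\sqrt2$, $16\sqrt2$, and $48$ for the terms containing $L$, $\sigma R$, and $\delta$, and $4\sqrt3$ for the term containing $D$. These bounds follow as well. For the mean, use (10)–(12).

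For large deviations, suppose that $Q$ has diameter $D$ and that (3) holds. Put $v=2\sigma DA_k/\sqrt k$ and note that $\sum_{i\le k}\alpha_i^2\le\alpha_kA_k\le2A_k^2/k$. For $0<\lambda\le1/(4S_k)$, Lemma 1 and Lemma 2 with $\nu=\lambda\alpha_i\sigma D$ and $\varepsilon=\lambda q_i$ give

$$\mathbb Ee^{\lambda W_k}\le\exp\bigl(\lambda(C_k+2S_k)+\lambda^2v^2\bigr).$$

For $\Omega>0$, take $1/\lambda=4S_k+v/\sqrt\Omega$. By Markov's inequality, $W_k\le C_k+(2+4\Omega)S_k+2v\sqrt\Omega$ with probability at least $1-e^{-\Omega}$. On this event,

$$\varphi(y_k)-\varphi^*\le4\sqrt2\,\frac{LR^2}{k^p}+\frac{9(1+\Omega)\sigma R}{\sqrt k}+2k^{p-1}\delta+\frac{4D\sigma\sqrt\Omega}{\sqrt k}.$$

## REFERENCES

1. A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization* (Wiley, New York, 1983).
2. Yu. Nesterov, *Introductory Lectures on Convex Optimization: A Basic Course* (Kluwer, Dordrecht, 2004).
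3. O. Devolder, F. Glineur, and Yu. Nesterov, Math. Program. **146**, 37–75 (2014).
4. O. Devolder, F. Glineur, and Yu. Nesterov, "Intermediate gradient methods for smooth convex problems with inexact oracle," CORE Discussion Paper 2013/17.
5. A. V. Gasnikov and P. E. Dvurechensky, Dokl. Math. **93** (2), 148–151 (2016).
6. P. Dvurechensky and A. Gasnikov, J. Optim. Theory Appl. **171**, 121–145 (2016). Statement numbers refer to arXiv:1411.2876.
7. D. Kamzolov, P. Dvurechensky, and A. Gasnikov, "Universal intermediate gradient method for convex problems with inexact oracle," arXiv:1712.06036.
8. N. Kornilov, E. Gorbunov, M. Alkousa, F. Stonyakin, P. Dvurechensky, and A. Gasnikov, "Intermediate gradient methods with relative inexactness," arXiv:2310.00506.
9. Yu. Nesterov, Math. Program. **120**, 221–259 (2009).
10. G. Lan, Math. Program. **133**, 365–397 (2012).
11. A. Cutkosky, "Anytime online-to-batch, optimism and acceleration," in *Proceedings of ICML* (2019).
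12. A. Defazio et al., "The road less scheduled," arXiv:2405.15682.
13. A. Ene and H. L. Nguyen, "High probability convergence for accelerated stochastic mirror descent," arXiv:2210.00679.
14. Z. Liu, T. D. Nguyen, T. H. Nguyen, A. Ene, and H. L. Nguyen, "High probability convergence of stochastic gradient methods," arXiv:2302.14843.
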